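# On the Accuracy of Autoregressive Samplers in $R^d$

Claude

*Autonomous unpublished manuscript*

Markov chains of the form $X^{(n+1)}=\Phi(X^{(n)})+\eta^{(n)}$, with i.i.d. innovations, are considered for simulating densities proportional to $\exp(-V)$, where the Hessian of $V$ lies between two distinct positive constants. For $d\ge3$ we give a density of this class that is stationary only for trivial chains of this form. Suppose next that one innovation law must serve the whole class with total variation error $e^{-L}$, the map being arbitrary and adapted to the target. Then the largest possible squared size of the innovation per coordinate, measured by a quantile, is $1/(\sqrt{dL}+L)$ up to a logarithmic factor. Laplace innovations attain this size. With an exactly solved gradient flow as the map, they give a sampler that is accurate from a warm start and has no rejection step.

*AMS subject classifications:* 60J22, 65C05, 60E10.

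*Key words and phrases:* nonlinear autoregression, Gibbs sampler, Langevin algorithm, indecomposable distribution, deconvolution, lower bound.

## 1. INTRODUCTION

One of the simplest ways to generate a Markov chain is to apply a map to the present state and add noise:

$$X^{(n+1)}=\Phi(X^{(n)})+\eta^{(n)}.\tag{1.1}$$

For a Gaussian target the Gibbs sampler has this form, with $\Phi$ affine and the innovations $\eta^{(n)}$ i.i.d. [1]. Hwang and Sheu [7] extended the representation to potentials with Hessian bounded above and below, and deduced geometrical convergence. Their innovations are no longer i.i.d. In their introduction they raise the possibility of using (1.1) itself as a sampling method. They note that suitable maps and innovations are hard to find, and that the discretized Langevin diffusion has the wrong limit. We study how far this proposal can be carried with i.i.d. innovations, under their assumption on the potential.

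We recall the closest results. The unadjusted Langevin algorithm is (1.1) with $\Phi(x)=x-h\nabla V(x)$ and Gaussian noise, and its bias is polynomial in $h$ [5, 11]. High accuracy is usually obtained by adding a rejection step, which destroys the form (1.1). Steps of size about $d^{-1/2}$ are then possible, both for the Metropolis-adjusted Langevin algorithm from a warm start [4, 14] and for the proximal sampler [6]. The lower bounds in [4, 14] concern one particular proposal. We know of no earlier bound that allows an arbitrary map and an arbitrary innovation law. Indecomposable densities are generic among all densities [10], but this says nothing about the log-concave ones.

We prove three results.

First, an exact sampler need not exist, even if both the map and the noise are designed for the target. For $d\ge3$, Theorem 3.1 gives a smooth target, as well conditioned as we please, that is stationary for (1.1) only if the innovation is constant or is already a translated sample from the target.

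Second, the bias can be exponentially small. Theorem 3.2 uses Laplace innovations and a stopped gradient flow. At step size of order $1/(\sqrt{dL}+L)$, the error from a warm start accumulates at rate $O(e^{-L})$ per step. The flow is assumed to be solved exactly, and we make no claim about its numerical cost.

Third, this relation between step size, dimension and accuracy is optimal up to a factor $\log^{3/2}(d+L)$ among all innovation laws that do not depend on the target. This is Theorem 3.6, the main result. It bounds the size of the innovations. For Lipschitz maps it also limits the contraction factor (Corollary 3.7).

The argument starts from the fact that the law of $X^{(n+1)}$ is a convolution with the innovation law. Dividing the Fourier transform of the target by that of the innovation must therefore give nearly the transform of a positive measure. We test this positivity against the square of a trigonometric polynomial, and average over rotations of the target. The targets used are cosine perturbations of a Gaussian, as in [4]. The construction combines the classical formula for Laplace deconvolution [13] with Moser's idea of transporting a density along a vector field [9].

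Section 2 contains the definitions and four lemmas. The theorems are proved in Section 3. Results quoted from elsewhere are stated in the Appendix.

## 2. ASSUMPTIONS AND PRELIMINARY RESULTS

Fix $0<\alpha_1<\alpha_2$. Let $\mathcal A_d$ be the set of probability densities $\mu\propto e^{-V}$ on $R^d$ satisfying the condition of [7]:

(A) $V$ is smooth and $\alpha_1I\le\nabla^2V\le\alpha_2I$.

Write $\|\sigma\|=\sup_B|\sigma(B)|$. Let $\hat\sigma$ be the Fourier transform of $\sigma$, and $\Phi\sigma$ its image under $\Phi$. In (1.1), $\Phi$ is a Borel map, and the $\eta^{(n)}$ are i.i.d. with law $\zeta$, independent of $X^{(0)}$. For $\eta\sim\zeta$ and $0<p\le\frac12$, define

$$b(\zeta)=\sup_{\mu\in\mathcal A_d}\ \inf_\nu\|\nu*\zeta-\mu\|,$$

$$s_p(\zeta)=\inf\{s:\ P(|\eta-m|^2>sd)\le p\text{ for some }m\in R^d\},$$

where $\nu$ runs over all probability measures.

The law of $X^{(n)}$, $n\ge1$, has the form $\nu*\zeta$, and so does every stationary law. Thus $b(\zeta)$ is a lower bound for the worst error over $\mathcal A_d$, however the map, the initial law and $n$ are adapted to the target. The number $s_p(\zeta)$ plays the role of the step size. Both quantities are unchanged by translating $\zeta$.

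A dilation reduces everything below to the case $\alpha_1<1<\alpha_2$, which we assume. The standard Gaussian $\gamma$ then belongs to $\mathcal A_d$. The constants $c,C$ depend only on $\alpha_1,\alpha_2,p$.

**LEMMA 2.1.** *There are $\varepsilon,t_0>0$, depending only on $\alpha_1,\alpha_2$, with the following properties. For $t\ge t_0$ and $0\le a\le2\varepsilon/t$, let*

$$g(y)=\frac{\gamma(y)\,(1+2a\cos\sqrt t\,y)}{1+2ae^{-t/2}},\qquad y\in R.$$

*Then $g\le2\gamma$, and $\prod_jg(\langle u_j,x\rangle)$ belongs to $\mathcal A_d$ for every orthonormal basis $U=(u_1,\dots,u_d)$. As $a$ varies, $\beta=\hat g(\sqrt t)$ takes every value in the nonempty interval $[e^{-t/2},\varepsilon/t]$.*

*Proof.* The second derivative of $\log(1+2a\cos\sqrt t\,y)$ is $O(at)=O(\varepsilon)$. Also

$$\beta=\frac{e^{-t/2}+a+ae^{-2t}}{1+2ae^{-t/2}}.$$

Take $\varepsilon$ small and $t_0$ large. ∎

We denote this product density by $\mu_{\beta,t,U}$.

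**LEMMA 2.2.** *Put $b=b(\zeta)$. For every $\xi$ and every Borel set $B$,*

$$|\hat\zeta(\xi)|\ge e^{-|\xi|^2/2}-2b,\qquad \sup_xP(x+\eta\in B)\ge\gamma(B)-b.$$

*If $|\xi|^2\ge t_0$, then also $|\hat\zeta(\xi)|\ge\varepsilon|\xi|^{-2}-2b$.*

*Proof.* We have $|\hat\zeta|\ge|\hat\nu\hat\zeta|\ge|\hat\mu|-2\|\nu*\zeta-\mu\|$ and $\nu*\zeta(B)\le\sup_xP(x+\eta\in B)$. Take $\mu=\gamma$ for the first two claims. For the last, take $\mu_{\beta,t,U}$ with $\xi=\sqrt t\,u_1$ and $\beta=\varepsilon/t$. ∎

Now we introduce the sampler. Let $\zeta_h$ be the Laplace law, that is, the law of $\sqrt{2h\mathcal E}\,G$, where $\mathcal E$ is a unit exponential variable and $G\sim\gamma$ is independent of it. Conditionally on $\mathcal E$, a ball of given radius has the greatest probability when centered at $0$. Hence $s_p(\zeta_h)\ge ch$. Put

$$q=|\nabla V|^2-\Delta V.$$

Since $\Delta\mu=q\mu$ and $\hat\zeta_h(\xi)=(1+h|\xi|^2)^{-1}$,

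$$\big((1-hq)\mu\big)*\zeta_h=\mu.\tag{2.1}$$

Let $x_t$ solve $\dot x_t=-\nabla V(x_t)$, $x_0=x$, and put $w_x(t)=\exp\int_0^tq(x_s)\,ds$. Define

$$\tau(x)=\inf\Big\{t>0:\ \int_0^tw_x(s)\,ds=h\,w_x(t)\Big\},\qquad\Phi_h(x)=x_{\tau(x)}.\tag{2.2}$$

The flow converges to the minimizer $x^*$ of $V$, where $q<0$. Thus $w_x(t)\to0$ and $\tau$ is finite. The sets $\{\tau\le t\}$ are closed, so $\Phi_h$ is Borel.

**LEMMA 2.3.** $\Phi_h\mu\le(1-hq)_+\,\mu$.

*Proof.* Let $\Sigma=\{V=V(x^*)+1\}$. The map $(y,t)\mapsto y_t$ is a diffeomorphism from $\Sigma\times R$ onto $R^d\setminus\{x^*\}$. Along the flow, $\log\mu$ has derivative $|\nabla V|^2$ and the logarithm of the Jacobian has derivative $-\Delta V$. In these coordinates $\mu$ therefore has the form $m(dy)\,w_y(t)\,dt$. It suffices to work on one orbit.

Write $w=w_y$, let $F$ be a primitive of $w$, and put $N=F-hw$. Then $N'=(1-hq)w$. By (2.2), $\Phi_h$ sends $s$ to the first $t>s$ with $N(t)=F(s)$. Since $N(s)<F(s)$, we have $N'(t)\ge0$ there. Writing $|\cdot|$ for Lebesgue measure, we get for Borel $B\subset R$

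$$\int_{\Phi_h^{-1}B}w=|F(\Phi_h^{-1}B)|\le|N(B\cap\{N'\ge0\})|\le\int_B(N')_+.\qquad∎$$

**LEMMA 2.4.** *If $|\theta|\le1/(3\alpha_2)$, then $\int e^{\theta q}d\mu\le\exp(3\theta^2\alpha_2^2d)$.*

*Proof.* Write $\theta=\lambda-\alpha_2\lambda^2/2$ with $|\lambda|\le1/(2\alpha_2)$. Then $|\lambda|\le4|\theta|/3$. The map $x\mapsto x-\lambda\nabla V(x)$ is a diffeomorphism of $R^d$, and

$$V(x-\lambda\nabla V)\le V-\theta|\nabla V|^2,\qquad\log\det(I-\lambda\nabla^2V)\ge-\lambda\Delta V-\lambda^2\alpha_2^2d.$$

Changing variables in $\int\mu=1$ gives

$$\int\exp(\theta|\nabla V|^2-\lambda\Delta V)\,d\mu\le\exp(\lambda^2\alpha_2^2d).$$

Finally, $(\lambda-\theta)\Delta V\le\lambda^2\alpha_2^2d/2$. ∎

## 3. ACCURACY OF AUTOREGRESSIVE SAMPLERS

We begin with the example.

**THEOREM 3.1.** *Let $d\ge3$. Let $f\ne0$ be a smooth compactly supported function on $R$ with $\int f\,d\gamma=0$. For small $a>0$, the density*

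$$\mu(x)=\gamma(x)\Big(1+a\sum_{k=1}^df(x_k)\Big)$$

*belongs to $\mathcal A_d$. If it is stationary for (1.1), then $\zeta$ is a point mass or a translate of $\mu$.*

*Proof.* Condition (A) is clear for small $a$. Write $M_\sigma(z)=\int e^{z\cdot x}\sigma(dx)$. Then

$$M_\mu(z)=e^{z\cdot z/2}\Big(1+a\sum_kF(z_k)\Big),\qquad F(z)=e^{-z^2/2}\int e^{zy}f(y)\,\gamma(dy).$$

The entire function $F$ is nonconstant, because $F(0)=0$ and $f\ne0$.

Stationarity gives $\mu=\nu*\zeta$ with $\nu=\Phi\mu$. By Theorem A1, $M_\nu$ and $M_\zeta$ are entire. By Theorem A2 one of them has no zeros, and by Theorem A1 that factor is Gaussian, possibly degenerate. If its $k$th coordinate had positive variance, the $k$th marginal $\gamma(1+af)$ of $\mu$ would be real analytic, which it is not. So that factor is a point mass. ∎

Approximate sampling is nevertheless possible.

**THEOREM 3.2.** *Let $\mu\in\mathcal A_d$, $L\ge1$, and*

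$$0<h\le\frac1{12\alpha_2(\sqrt{dL}+L)}.$$

*Use the innovation law $\zeta_h$. Then $b(\zeta_h)\le e^{-L}$, and the following hold.*

(i) *If $\Phi=\Phi_h$ and the law of $X^{(0)}$ is at most $A\mu$, then*

$$\|\mathrm{law}(X^{(n)})-\mu\|\le\sqrt{\log A}\;e^{-\alpha_1hn/6}+An\,e^{-L}.$$

(ii) *There is a Borel map $\Phi$, not given explicitly, for which (1.1) has a unique stationary law $\pi$, with $\|\pi-\mu\|\le e^{-L}$. Each step multiplies the relative entropy with respect to $\pi$ by at most $1-\alpha_1h/3$.*

*Proof.* Put $e_h=\int(h|q|-\frac12)_+d\mu$. Take $\theta=\min(\sqrt{L/d},1)/(3\alpha_2)$, so that $s=\theta/h\ge4L$. By Lemma 2.4 and the inequality $y_+\le e^{sy}/(es)$,

$$e_h\le\frac2{es}\,e^{-s/2+L/3}\le\tfrac13e^{-L}.$$

Truncate $1-hq$ to the interval $[\frac12,\frac32]$, multiply by $\mu$, and normalize. Call the result $\tilde\nu$, and put $\pi=\tilde\nu*\zeta_h$. The signed measure $(1-hq)\mu$ has mass one, and $\|\tilde\nu-(1-hq)\mu\|\le e_h$. Lemma 2.3 gives the same bound for $\Phi_h\mu$ in place of $\tilde\nu$. With (2.1) we obtain

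$$\|\pi-\mu\|\le e_h,\qquad\|\Phi_h\mu-\tilde\nu\|\le2e_h.\tag{3.1}$$

In particular $b(\zeta_h)\le e^{-L}$.

Let $H$ denote relative entropy. By Theorem A3, $\tilde\nu$ satisfies the logarithmic Sobolev inequality with constant $\alpha_1/3$. The same theorem and the joint convexity of $H$ give, for every law $\rho$,

$$H(\rho*\zeta_h\mid\pi)\le E\Big[\frac1{1+2\alpha_1h\mathcal E/3}\Big]H(\rho\mid\tilde\nu)\le\Big(1-\frac{\alpha_1h}3\Big)H(\rho\mid\tilde\nu).\tag{3.2}$$

The last step uses $(1+y)^{-1}\le1-y+y^2$ and $\alpha_1h\le1/24$.

For (ii), take any Borel map sending the nonatomic law $\pi$ to $\tilde\nu$. Then $\pi$ is stationary, and it is the only stationary law because the transition densities are positive. Data processing and (3.2) give the contraction.

For (i), consider an auxiliary chain with four substeps:

1. Apply $\Phi_h$.
2. Apply the kernel of a maximal coupling from $\Phi_h\mu$ to $\tilde\nu$.
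3. Add the innovation.
4. Apply the kernel of a maximal coupling from $\pi$ to $\mu$.

This chain preserves $\mu$, so its law stays below $A\mu$. By (3.2), its relative entropy after $n$ steps is at most $e^{-\alpha_1hn/3}\log A$. By (3.1), the probability that substep 2 or 4 moves the point in a given step is at most $3Ae_h$. Until that happens, the auxiliary chain agrees with (1.1). Pinsker's inequality finishes the proof. ∎

We turn to the lower bound. Three ranges of accuracy are treated separately.

**LEMMA 3.3.** *If $b(\zeta)\le p/4$, then $s_p(\zeta)\le C\log(d+1)/\sqrt d$.*

*Proof.* For bounded $d$, apply Lemma 2.2 to a large ball. So let $d$ be large, and put

$$K=\sqrt{32/p},\qquad\beta=K/\sqrt d,\qquad t=\varepsilon/(2\beta),\qquad r^2=8d\log d/t.$$

Let $D$ be the set of $y$ such that the ball of radius $r$ about $y$ has $\zeta$-mass at least $d^{-4}$. Let $\zeta'$ be the restriction of $\zeta$ to $D^c$. We show that $D^c$ has little mass, and then that most of $D$ lies in one small ball.

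Choose $U$ uniformly and, independently, $R^2=t\chi_d^2/d$. Each nonzero vector $\xi=R(u_j\pm u_k)$ is a centered Gaussian with covariance at least $(t/d)I$. Therefore

$$E|\hat\zeta'(\xi)|^2\le\iint e^{-t|y-y'|^2/2d}\,\zeta'(dy)\,\zeta'(dy')\le2d^{-4}.$$

Put $S(x)=\sum_j\cos(R\langle u_j,x\rangle)$. Expanding the square gives

$$\sup_x\int S(x+y)^2\zeta'(dy)\le\frac d2+\frac12\sum|\hat\zeta'(R(u_j\pm u_k))|,$$

where the sum has at most $2d^2$ terms, all with nonzero frequency. Its expectation is bounded. Hence we can fix $R,U$ with $t/2\le R^2\le2t$ such that the right side is at most $d$.

Under $\mu_{\beta,R^2,U}$, the function $S$ has mean $K\sqrt d$ and variance at most $d$. So the event $\{S\ge K\sqrt d/2\}$ has probability at least $1-4/K^2$. Under any $\nu*\zeta$ it has probability at most $\zeta(D)+4/K^2$. It follows that

$$\zeta(D^c)\le b(\zeta)+8/K^2\le p/2.$$

Take a maximal family of points $m_i\in D$ with mutual distances greater than $2r$. It has at most $d^4$ members. Let $B$ be the set of $x$ such that

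$$|\langle x,m_i-m_j\rangle|\le5\sqrt{\log d}\;|m_i-m_j|\quad\text{for all }i,j.$$

Then $\gamma(B)\ge1-2d^{-4}$. By Lemma 2.2 there is an $x$ for which $D\cap(B-x)$ has $\zeta$-mass at least $1-p$.

Two points of this set lie within $2r$ of some $m_i$ and $m_j$, respectively. Projecting on $m_i-m_j$ gives $|m_i-m_j|\le4r+10\sqrt{\log d}$. The set therefore has diameter at most $8r+10\sqrt{\log d}$. Since $r^2\le C\sqrt d\log d$, the lemma follows. ∎

**LEMMA 3.4.** *There is $C$ such that, if $d\ge2$, $C\log d\le L\le d/(\log d)^2$ and $b(\zeta)\le e^{-L}$, then*

$$s_p(\zeta)\le C\sqrt{\frac{\log d}{dL}}.$$

We postpone this proof to the end of the section.

**LEMMA 3.5.** *There is $C$ such that, if $L\ge\max(d,C)$ and $b(\zeta)\le e^{-L}$, then $s_p(\zeta)\le C\log L/L$.*

*Proof.* Put $\delta=e^{-L}$, $D=\sqrt{2L}$ and $S=\sqrt L/10$. Let $\sigma$ be the law of one coordinate of $\eta$. For each $g$ in Lemma 2.1, including $g=\gamma$, projection gives a law $\nu$ on $R$ with $\|\nu*\sigma-g\|\le2\delta$.

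By Lemma 2.2, after a translation and conditioning on an event of probability $1-O(\delta)$, we may suppose that $\sigma$ is supported in $[-D,D]$. Each $\nu$ then gives mass $O(\delta)$ to $\{|x|>2D\}$, and we condition this part away as well. Since $3DS<L/2$,

$$M_\nu(z)M_\sigma(z)=M_g(z)+O(e^{-L/2}),\qquad|z|\le S.$$

Write $z=s+iy$. If $|y|$ exceeds a large constant, choose $t=y^2$ and $a=2\varepsilon/t$ in Lemma 2.1. Then

$$|M_g(z)|\ge\tfrac12e^{s^2/2}(a-2e^{-t/2})\ge ce^{s^2/2}/L.$$

For the remaining $y$, the choice $g=\gamma$ gives the same final bound. Always $M_g(s)\le2e^{s^2/2}$ and $|M_\nu(z)|\le M_\nu(s)$. Consequently

$$c/L\le|M_\sigma(s+iy)|/M_\sigma(s)\le1.$$

Thus $K(z)=\log(M_\sigma(z)M_\sigma(-z))$ is holomorphic on $|z|\le S$, with $K(0)=0$ and

$$K(s)-C\log L\le\mathrm{Re}\,K(s+iy)\le K(s).$$

On the real axis $K$ is even, convex and nonnegative. The mean value property on $|z|=S$ gives $K(S/2)\le C\log L$. Hence $\mathrm{Re}\,K\le C\log L$ on $|z|\le S/2$, and the Borel–Carathéodory inequality yields

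$$2\,\mathrm{Var}(\sigma)=K''(0)\le C\log L/L.$$

Apply this to every coordinate. The discarded events have total probability $O(de^{-L})\le p/2$. Markov's inequality on their complement completes the proof. ∎

These lemmas give the main result.

**THEOREM 3.6.** *Let $0<p\le\frac12$. There are $c,C>0$, depending only on $\alpha_1,\alpha_2,p$, such that for all $d\ge1$ and $L\ge\log(4/p)$,*

$$\frac c{\sqrt{dL}+L}\ \le\ \sup\{s_p(\zeta):\ b(\zeta)\le e^{-L}\}\ \le\ \frac{C\log^{3/2}(d+L)}{\sqrt{dL}+L}.$$

*Proof.* The left inequality follows from Theorem 3.2 and $s_p(\zeta_h)\ge ch$.

For the right inequality, Lemma 3.5 covers $L\ge\max(d,C)$. Lemma 3.3 covers $L\le C\log(d+1)$, and also the case where $d$ and $L$ are both bounded. In the remaining case $d$ is large and $C\log d\le L\le d$. Apply Lemma 3.4 with $\min(L,d/(\log d)^2)$ in place of $L$. ∎

The Gibbs sampler for $\gamma$ has $\Phi\equiv0$. An innovation law that serves the whole class allows almost no contraction, even for this target.

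**COROLLARY 3.7.** *Let $b(\zeta)\le1/20$. If $\Phi$ is $\lambda$-Lipschitz and (1.1) has a stationary law $\pi$ with $\|\pi-\gamma\|\le1/20$, then*

$$\lambda\ge1-C\log(d+1)/\sqrt d.$$

*Proof.* Take one step in two independent stationary chains, from $X,Y$ to $X',Y'$, with innovations $\eta,\eta'$. Outside an event of probability $1/4$, both $|X-Y|^2$ and $|X'-Y'|^2$ lie within $C\sqrt d$ of $2d$.

Apply Lemma 3.3 with $p=1/4$. By symmetry, with probability at least $9/32$ we have both $|\eta-\eta'|^2\le C\sqrt d\log(d+1)$ and $\langle\eta-\eta',\Phi(X)-\Phi(Y)\rangle\le0$. All these events can thus occur together, and then

$$2d-C\sqrt d\le\lambda^2(2d+C\sqrt d)+C\sqrt d\log(d+1).\qquad∎$$

*Remark.* The shape of the innovation matters in Theorem 3.2. For $\zeta=N(0,2hI)$ and small $h$, Lemma 2.2 at $|\xi|^2=2h^{-1}\log(1/h)$ gives $b(\zeta)\ge ch/\log(1/h)$. So no change of the drift alone makes the bias of the Langevin algorithm exponentially small throughout $\mathcal A_d$.

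*Proof of Lemma 3.4.* Put

$$\delta=e^{-L},\qquad\ell=\Big\lfloor\frac L{4\log d}\Big\rfloor,\qquad T=\sqrt{d\ell}.$$

If the lemma is false, there is a sequence of examples along which

$$d\to\infty,\qquad\ell\to\infty,\qquad\ell\le d/(\log d)^3,\qquad Ts_p(\zeta)\to\infty.$$

Limits below are taken along this sequence.

*Step 1: truncation.* By Lemma 2.2, $\eta$ lies in some ball of radius $3\sqrt d$ with probability $1-O(\delta)$. Condition on this event and subtract the mean. For the new law, still denoted by $\zeta$, we have $b(\zeta)=O(\delta)$ and

$$\liminf P(T|\eta|^2/d>\Lambda)\ge p\quad\text{for every fixed }\Lambda.\tag{3.3}$$

Let $v$ be a unit vector and $s=1/(6\sqrt d)$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, Lemma 2.2 gives

$$\tfrac23s^2E\langle v,\eta\rangle^2\le1-|\hat\zeta(sv)|^2\le s^2+O(\delta).$$

So eventually $E\langle v,\eta\rangle^2\le2$ for all such $v$, and $\hat\zeta$ is $\sqrt2$-Lipschitz. The same lemma gives

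$$1/|\hat\zeta(\xi)|\le2|\xi|^2/\varepsilon,\qquad t_0\le|\xi|^2\le d^3.\tag{3.4}$$

*Step 2: a positivity inequality.* Let $t_0\le t\le d^2$ and $e^{-t/2}\le\beta\le\varepsilon/t$. Let $U$ be an orthonormal basis and $\omega_1,\dots,\omega_d$ complex numbers of modulus one. For $n\in\{0,\pm1\}^d$, write

$$|n|=\sum_j|n_j|,\qquad\xi_n=\sqrt t\sum_jn_ju_j,\qquad\omega^n=\prod_j\omega_j^{n_j}.$$

Put $\theta=\sqrt{\ell/(2d)}$. With $J$ running over the subsets of $\{1,\dots,d\}$ of size at most $\ell$, consider

$$G(x)=\frac{\Big|\sum_J\theta^{|J|}\prod_{j\in J}\omega_je^{i\sqrt t\langle u_j,x\rangle}\Big|^2}{\sum_J\theta^{2|J|}}=\sum_{|n|\le2\ell}c_n\theta^{|n|}\omega^ne^{i\langle\xi_n,x\rangle}.$$

To identify $c_n$, let $W$ be a random set containing each index independently with probability $\theta^2/(1+\theta^2)$. If $n=1_A-1_B$ with $A,B$ disjoint, then

$$c_n=P\big(W\cap(A\cup B)=\emptyset,\ |W|\le\ell-\max(|A|,|B|)\ \big|\ |W|\le\ell\big).$$

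Hence $c_0=1$ and $0\le c_n\le1$. Since $E|W|\le\ell/2$, $\ell\to\infty$ and $\theta\to0$, we have $c_n\to1$ uniformly for bounded $|n|$.

The transform of $\mu_{\beta,t,U}$ at $\xi_n$ is $\beta^{|n|}$. Choose $\nu$ with $\|\nu*\zeta-\mu_{\beta,t,U}\|=O(\delta)$. By (3.4),

$$\hat\nu(\xi_n)=\beta^{|n|}/\hat\zeta(\xi_n)+O(\delta d^3),\qquad|n|\le2\ell.$$

There are at most $(2d+1)^{2\ell}$ such $n$, and $\delta\le d^{-4\ell}$. Put $w=2d\theta\beta=\sqrt2\,T\beta$. From $\int G\,d\nu\ge0$ we obtain, uniformly in all the choices,

$$1+\sum_{1\le|n|\le2\ell}c_n\Big(\frac w{2d}\Big)^{|n|}\mathrm{Re}\,\frac{\omega^n}{\hat\zeta(\xi_n)}\ge-o(1).\tag{3.5}$$

We shall average (3.5) over a uniformly chosen $U$. Then $\xi_n$ is uniform on the sphere of radius $\sqrt{|n|t}$. The number of $n$ with $|n|=k$ is at most $(2d)^k/k!$, and is asymptotic to this for fixed $k$.

*Step 3: the transform does not decay quickly.* For $u$ uniform on the unit sphere, put $\psi(t)=E|\hat\zeta(\sqrt t\,u)|^{-1}$. We claim that, for a constant $C_0$, eventually

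$$\psi(t)\le C_0(t/T)^2,\qquad T\le t\le d^3.\tag{3.6}$$

Let $\Gamma\ge1$ be the maximum of $\psi(t)(T/t)^2$ on this interval. Choose $t$ attaining it, and put $B=\psi(t)=\Gamma(t/T)^2$. By (3.4), $B\le2t/\varepsilon$, so $t\le2T^2/\varepsilon\le d^2$. Maximality gives $\psi(kt)\le k^2B$ for $1\le k\le2\ell$.

Suppose $\Gamma\ge3/\varepsilon$, and take $w=4/B$. The corresponding $\beta=2\sqrt2/(TB)$ lies between $c/t^2$ and $\varepsilon/t$, so it is admissible. For each $U$ choose

$$\omega_j=-\hat\zeta(\sqrt t\,u_j)/|\hat\zeta(\sqrt t\,u_j)|.$$

The terms with $|n|=1$ in (3.5) have expected sum $-(1-o(1))wB$. Therefore

$$-o(1)\le1-4+B\sum_{k\ge2}\frac{k^2(4/B)^k}{k!}=-3+O(1/B).$$

This bounds $B$ by a constant. Since $\Gamma\le B$, (3.6) follows.

*Step 4: the transform is nearly radial.* Put $\varphi(t)=E\exp(-t|\eta|^2/2d)$. By Theorem A4 and the Lipschitz bound, uniformly for $t\le T$,

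$$\hat\zeta(\sqrt t\,u)=\varphi(t)+o(1)$$

outside an event of probability $o(1/d)$. Indeed, $d/T\ge(\log d)^{3/2}$, so we may take the deviation $r=(\log d)^{-1/8}$ in that theorem.

Jensen's inequality and (3.6) give $\varphi(T)\ge1/C_0-o(1)$. Since $\varphi$ is nonincreasing, the same bound holds for $t\le T$. On the exceptional event, (3.4) bounds $1/|\hat\zeta|$ by $O(d)$. We conclude that

$$E\Big|\frac1{\hat\zeta(\sqrt t\,u)}-\frac1{\varphi(t)}\Big|\to0\quad\text{uniformly for }t_0\le t\le T.\tag{3.7}$$

*Step 5: the contradiction.* Pass to a subsequence along which $\varphi(\lambda T)\to f(\lambda)$ for every rational $\lambda\in(0,1]$. The function $f$ is nonincreasing. By Step 4 and (3.3), its values lie in $[1/C_0,1-p]$, and so does its limit $\rho$ at $0$.

Fix $w>0$ and a rational $\lambda\in(0,1]$ with $\lambda w\le\varepsilon$. Then $t=\lambda T$ and $\beta=w/(\sqrt2\,T)$ are eventually admissible. Average (3.5) with every $\omega_j=-1$. Use (3.7) for $|n|\le1/\lambda$, and (3.6) for the other terms. In the limit,

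$$1+\sum_{1\le k\le1/\lambda}\frac{(-w)^k}{k!\,f(k\lambda)}+C_0\sum_{k>1/\lambda}\frac{k^2w^k}{k!}\ge0.$$

Let $\lambda\to0$. Dominated convergence gives $1+(e^{-w}-1)/\rho\ge0$. Letting $w\to\infty$ gives $\rho\ge1$, contrary to $\rho\le1-p$. ∎

## APPENDIX

We state here the results from the literature that were used above.

**THEOREM A1** (Cramér, Lévy, Raikov; see [8]). *Let $\mu=\nu*\zeta$ be a convolution of probability measures on $R^d$. If $M_\mu$ is entire and $|M_\mu(z)|\le Ce^{C|z|^2}$ for some $C$, the same holds for $M_\nu$ and $M_\zeta$. A law whose transform has these properties and has no zeros in $\mathbb C^d$ is Gaussian, possibly degenerate.*

**THEOREM A2** (Rubel, Squires and Taylor [12]). *Let $d\ge3$, and let $f_1,\dots,f_d$ be nonconstant entire functions of one variable. Then $f_1(z_1)+\dots+f_d(z_d)$ is irreducible: in any factorization into two entire functions, one factor has no zeros.*

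A law $\nu$ satisfies the logarithmic Sobolev inequality with constant $\alpha$ if $2\alpha H(\rho\mid\nu)\le\int|\nabla\log(d\rho/d\nu)|^2d\rho$ for all laws $\rho$.

**THEOREM A3.** (i) (Bakry–Émery, Holley–Stroock; see [2].) *Under (A), $\mu$ satisfies this inequality with constant $\alpha_1$. If $c_1\le d\nu/d\mu\le c_2$, then $\nu$ satisfies it with constant $\alpha_1c_1/c_2$.*

(ii) (The forward step in the analysis of [3].) *If $\nu$ satisfies it with constant $\alpha$, then*

$$H\big(\rho*N(0,tI)\mid\nu*N(0,tI)\big)\le\frac{H(\rho\mid\nu)}{1+\alpha t}.$$

**THEOREM A4** (Borel, Lévy). *Let $u$ be uniform on the unit sphere of $R^d$. Its first coordinate, multiplied by $\sqrt d$, converges to $N(0,1)$ in total variation. There are absolute constants $c,C>0$ such that every $K$-Lipschitz complex function $F$ on the sphere satisfies*

$$P(|F(u)-EF(u)|>r)\le C\exp(-cdr^2/K^2).$$
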